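# Exact Recovery in Robust Sparse Regression Costs $k+\epsilon^2k^2$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples a polynomial time algorithm needs to solve $k$-sparse Gaussian linear equations when an $\epsilon$-fraction of them is corrupted. Under the bipartite planted clique conjecture, the answer is $k+\epsilon^2k^2$, up to an arbitrarily small power of $k$. Below this threshold, no efficient estimator improves on the zero vector by a constant factor. This holds for identity covariance, and even for noiseless responses given to $k^{c}$ bits, where $c>0$ is a constant. Earlier reductions applied only to signals far smaller than the noise. Our main tool is a cascade that assembles many weak hard instances into one with exponentially small noise. We complement the lower bound with a simple algorithm that attains the threshold for every unknown well-conditioned covariance.

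## 1 Introduction

A $k$-sparse vector $\beta^*\in\mathbb R^d$ can be recovered efficiently from $O(k\log d)$ Gaussian equations $y_i=x_i^\top\beta^*$. This remains true when a small constant fraction of the responses is corrupted [KP19]. When covariates are corrupted too, that many samples still suffice statistically [Gao20], but the known efficient algorithms use far more.

Liu, Shen, Li and Caramanis [LSLC20] gave the first efficient algorithm for these *robust sparse linear equations* with a constant outlier fraction $\epsilon$. Its error is proportional to the noise level $\sigma$ and independent of $\|\beta^*\|_2$, so recovery is exact when $\sigma=0$. It uses about $k^2\log d/\epsilon$ samples per iteration. An earlier method [CCM13] uses nearly linear sample size, but tolerates only $\epsilon\approx1/\sqrt k$.

The known lower bounds leave open whether one can have both guarantees. For small $\epsilon$ they concern signals below the noise level. They are consistent with an efficient algorithm that has error $O(\sigma)$, and hence recovers exactly, from $O(k\log d)$ samples.

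We rule out such an algorithm under a standard average-case conjecture, and we find the whole tradeoff between sample size and outlier fraction.

### 1.1 Related work

**Robust sparse regression.** Efficient estimators for constant $\epsilon$ appear in [BDLS17, LSLC20, SF22, LN24]. All use at least $k^2$ samples. The last two handle unknown covariance by filtering the covariates and then minimizing a robust loss, following [PJL20]. Our upper bound combines that scheme with $\ell_1$ regression [KP19].

**Lower bounds.** The closest work is by Brennan and Bresler [BB20]. From a partite version of the conjecture we use, they show that error $\delta\sigma$ needs about $\epsilon^2k^2/\delta^4$ samples. Their reduction requires $k=o(n^{1/6})$, which forces $\delta\lesssim\sqrt\epsilon/k$. For constant $\epsilon$, such accuracy is already statistically impossible.

In the statistical query model, a $k^2$ barrier is known for robust sparse mean estimation [DKS17] and for regression with error $10^{-5}\sigma$ [LN24]. Low-degree bounds cover noiseless symmetric mixtures of sparse regressions, where $\epsilon=1/2$ [AV23], and dense ill-conditioned robust regression [ABCS26]. The hardness results of [KKMR24, BDT24] concern ill-conditioned designs without outliers.

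**Techniques.** We take two ideas from [BB20]: spreading a planted set over many samples with a design matrix, and combining a mean shift with a negative spike to obtain isotropic covariates. The random rotation in Algorithm 2 follows [BB19], and spikes are transferred to orthogonal complements in [BKW20]. Lemma 3.1 is a central limit theorem for moment tensors, in the spirit of [Mik22]. Hybrid arguments originate in cryptography [GM84], and hardness amplification for planted clique is developed in [HS24].

### 1.2 Main contributions

- We prove a meta-theorem that turns hardness at vanishing signal-to-noise ratio into hardness at exponentially large signal-to-noise ratio (Theorem 2.1).

- We show that $\epsilon^2k^{2-\gamma}$ samples do not suffice in polynomial time, for any $\gamma>0$ (Theorem 3.1). Hence the exponent 2 in the exact recovery guarantee of [LSLC20] is optimal at every constant $\epsilon$. The tolerance $1/\sqrt k$ of [CCM13] is also optimal at nearly linear sample size, up to $k^{o(1)}$.

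- We give a matching algorithm with $O((k+\epsilon^2k^2)\log d)$ samples (Theorem 4.1). It allows unknown covariance. If the covariance is only known to be close to the identity, the lower bound also holds in Huber's model (Theorem 5.1).

The lower bounds are conditional, and the noiseless version assumes finite precision. We make no claim about responses of unlimited precision. In that regime, lattice methods can recover discrete coefficient vectors from a single clean equation [GZ18].

### 1.3 Setup, notation and outline

**Model 1.1.** The clean samples are i.i.d., with $x_i\sim\mathcal N(0,\Sigma)$ and $y_i=x_i^\top\beta^*+\xi_i$. The vector $\beta^*$ is $k$-sparse, and $\xi_i\sim\mathcal N(0,\sigma^2)$ is independent of $x_i$. The eigenvalues of $\Sigma$ lie between known positive constants $\mu_\alpha$ and $\mu_\beta$. An adversary inspects the $n$ samples and replaces at most $\epsilon n$ of them.

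Our lower bound excludes even the following weak guarantee.

**Definition 1.1 (solver).** Let $\Sigma=I$ and fix $\tau\in(0,1)$. Consider two settings:

- (a) $\sigma$ is a given number with $\sigma\ge2^{-b}$;
- (b) $\sigma=0$, and the responses are rounded to multiples of $2^{-b}$.

An algorithm is a *$(\tau,b)$-solver* if, in one of these settings, it achieves $\|\hat\beta-\beta^*\|_2\le1-\tau$ with probability at least $\tau$, for every $k$-sparse unit vector $\beta^*$ and every adversary.

The problem $\mathrm{BPC}(N,m,K,\kappa)$ is to distinguish a uniformly random $N\times m$ sign matrix from one in which a uniformly random $K\times\kappa$ submatrix has been set to $+1$.

**Conjecture 1.1 (bipartite planted clique).** Fix $\delta>0$. Let $N$ and $m$ be polynomially related, with $K\le N^{1/2-\delta}$ and $\kappa\le m^{1/2-\delta}$. Then no randomized polynomial time test solves $\mathrm{BPC}(N,m,K,\kappa)$ with error probability $o(1)$.

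This is a weaker form of the bipartite case of [BB20, Conjecture 2.3]. As usual for such reductions, real arithmetic, Gaussian sampling and standard matrix factorizations count as polynomial time operations.

**Notation.** The operator $\mathsf P_{k'}$ keeps the $k'$ entries of largest magnitude. We write $M_i$ for row $i$ of a matrix $M$, and $1_S$ for the indicator vector of a set $S$. All parameters are efficiently computable functions of $k\to\infty$, and all sizes are polynomial in $k$.

Sections 2 and 3 give the lower bound, Section 4 gives the algorithm, and Section 5 treats unknown covariance. The proofs are in the appendices.

## 2 Signal amplification with a cascade

The algorithm of [LSLC20] reaches exact recovery by shrinking the residual repeatedly. We build a hard instance in the same way. We start from a random response and append blocks of covariates, each of which explains a small share of the current residual. Every block is made from the following object.

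**Definition 2.1 (seed).** Let $0<\rho\le1/2$. An *exact seed* with unit direction $v\in\mathbb R^p$ is a pair $(\tilde M,\tilde Y)$ of $n_0\times p$ matrices with mutually independent rows
$$\tilde M_i\sim\mathcal N(v,I),\qquad \tilde Y_i\sim\mathcal N(0,I-2\rho^2vv^\top).$$
A *$(\rho,\eta)$-seed* is a random triple $(v,M,Y)$, where $v$ is a $k_0$-sparse unit vector, with the following property. Given $v$, the pair $(M,Y)$ can be coupled to an exact seed so that the expected fraction of indices $i$ with $(M_i,Y_i)\ne(\tilde M_i,\tilde Y_i)$ is at most $\eta$.

A *blank* is a pair of independent standard Gaussian matrices.

**Algorithm 1: The cascade**

*Input:* seeds $(v_\ell,M^\ell,Y^\ell)$ for $\ell=1,\dots,L$. For each $i\in[n_0]$:

1. Draw $y_i\sim\mathcal N(0,1)$ and set $\xi_i^0=y_i$.
2. For $\ell=1,\dots,L$, let $z=\rho\,\xi_i^{\ell-1}$, and reset $z=0$ if $|z|>1/2$. With a fresh $g\sim\mathcal N(0,I_p)$, set
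$$x_i^\ell=zM_i^\ell+\tfrac1{\sqrt2}Y_i^\ell+\sqrt{\tfrac12-z^2}\;g,\qquad \xi_i^\ell=\frac{\xi_i^{\ell-1}-\rho\langle v_\ell,x_i^\ell\rangle}{\sqrt{1-\rho^2}}.$$
3. Output $y_i$ and $x_i=(x_i^1,\dots,x_i^L)$, padded to dimension $d$ with fresh standard Gaussians.

Block $\ell$ can be generated without knowing $v_\ell$, which is needed only for later blocks. Along the cascade, the outlier fractions add up, while the unexplained variance decays geometrically.

### 2.1 From a solver to a test

**Theorem 2.1 (Meta-theorem).** Let $\mathcal D$ be an efficiently samplable law of $(\rho,\eta)$-seeds. Suppose that
$$Lk_0\le k,\qquad Lp\le d,\qquad n\le n_0,\qquad k\log d=o(n_0),$$
$$L\eta=o(\epsilon),\qquad \rho^2\log k=o(1),\qquad b+\log k=o(\rho^2L).$$
If a polynomial time $(\tau,b)$-solver exists, then there is a polynomial time test $\Psi$ such that, for large $k$,
$$\Pr_{\mathcal D}[\Psi(M,Y)=1]-\Pr_{\rm blank}[\Psi(M,Y)=1]\ge\frac{\tau}{2L}.$$

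The proof is in Appendix A.

## 3 A near-optimal lower bound

### 3.1 Seeds via bipartite planted clique

Fix $a\in(0,1/2)$ and $\gamma>0$. For an integer $t$, put $u=\lceil a(t+7)\rceil$ and $s=t-u-14$. Choose a constant $t$ so large that
$$t\ge2u+21,\qquad \frac{2s-15}{t+7}>\max\{1,\;2-2a-\gamma\}.\tag{1}$$
This is possible because $a<1/2$ and the ratio tends to $2-2a$. For an integer $h\to\infty$, set
$$k=h^{t+7},\quad \rho=h^{-3},\quad L=2h^7,\quad \eta=h^{-u-8},\quad \mu=\frac1{\sqrt8\,h},$$
$$n_0=h^{2s-15},\quad Q=h^{15},\quad \bar n=Qn_0=h^{2s},\quad p=\binom{h^2}{t}.$$
Implied constants may depend on $t$ and $\tau$.

We start from $\mathrm{BPC}(N,m,K,\kappa)$ with
$$N=h^{14t},\qquad K=h^{7t-1},\qquad m=2h^2,\qquad \kappa=\lceil h^{1-1/t}\rceil.\tag{2}$$
Conjecture 1.1 applies with $\delta=1/(14t)$. Split the columns into halves $V_1$ and $V_2$, and let $\kappa_1$ be the number of planted columns in $V_1$. With probability $1-o(1)$ we have $\kappa_1\in[\kappa/3,2\kappa/3]$. In that case
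$$K_1:=\binom{\kappa_1}{s}\gtrsim h^{s-1},\quad K_2:=\binom{\kappa_1}{t-1}\gtrsim h^{t-2},\quad k_0:=\binom{\kappa-\kappa_1}{t}\asymp h^{t-1}.\tag{3}$$

The first step produces two Gaussian matrices of different shapes that share their planted columns.

**Lemma 3.1.** A polynomial time map sends the sign matrix to a pair $Z=(Z_1,Z_2)$ of matrices with $p$ columns and with $\binom{h^2}{s}$ and $\binom{h^2}{t-1}$ rows, respectively. Up to total variation distance $o(1)$:

- in the null case, $Z$ is standard Gaussian;
- given the planted submatrix, $Z_j=2\mu\,1_{U_j}1_S^\top+G_j$, where $|U_j|=K_j$, $|S|=k_0$, and $G_1,G_2$ are independent standard Gaussian matrices.

We use $Z_1$ for the mean shift and $Z_2$ for the negative spike. Below, $J$ is the all-ones matrix, and $G,G',\Gamma$ are fresh standard Gaussian matrices. We put $q=p-\bar n$ and $\vartheta=2\rho^2/(1-2\rho^2)$.

**Algorithm 2: Seed generation**

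*Input:* $Z_1,Z_2$ and a value of $\kappa_1$.

1. Apply the same uniformly random permutation to the columns of both matrices.
2. Draw an $\bar n\times\binom{h^2}{s}$ matrix $B$ with i.i.d. Bernoulli$(\eta/K_1)$ entries. Set
$$A=\frac{(\eta/K_1)J-B}{\mu\eta\sqrt{k_0}},$$
and reset $A=0$ if $\|A\|_{\rm op}>1$. Let $M=AZ_1+(I-AA^\top)^{1/2}G$.
3. Pad $Z_2$ to $q$ rows with standard Gaussians. Draw a Haar orthogonal $q\times q$ matrix $O$ and $R\sim\chi_q^2$. Set
$$\omega^2=\min\Big\{1,\frac{\vartheta R}{\mu^2K_2k_0}\Big\},\qquad W=O\big(\omega Z_2+\sqrt{1-\omega^2}\,G'\big).$$
4. Let the rows of $V$ be a uniformly random orthonormal basis of $\ker W$. Set $Y=(\Gamma\Gamma^\top)^{1/2}V$, where $\Gamma$ is $\bar n\times p$.
5. Output $(M,Y)$, split into $Q$ batches of $n_0$ rows.

**Lemma 3.2.** If $Z$ is standard Gaussian, then the $Q$ batches are independent blanks.

Suppose instead that $Z_j=\mu1_{U_j}1_S^\top+G_j$, with the sizes in (3) and the correct input $\kappa_1$. Let $v$ be the permuted copy of $1_S/\sqrt{k_0}$. Then, for large $h$, the vector $v$ and a uniformly random batch form a $(\rho,2\eta)$-seed. Its law does not depend on the locations of $U_1,U_2,S$, and it is efficiently samplable.

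We do not need $Y$ to be close to an exact seed in total variation. We bound the relative entropy, and Marton's inequality converts that bound into a small fraction of extra outliers.

### 3.2 Hardness of recovery

**Theorem 3.1.** Assume Conjecture 1.1. For every $a\in(0,1/2)$ and $\gamma>0$, there is $c>0$ with the following property. If
$$\epsilon\ge k^{-a},\qquad n\le k^{2-2a-\gamma},\qquad d\ge k^2,$$
then, for every fixed $\tau\in(0,1)$, no polynomial time algorithm is a $(\tau,\lfloor k^c\rfloor)$-solver for all large $k$. This holds even if the adversary modifies only covariates.

For constant $\epsilon$ we may take $a$ arbitrarily small. Thus every sample exponent below 2 is excluded.

*Proof sketch.* Theorem 2.1 gives a test with advantage of order $1/L$. Averaging it over the $Q$ batches makes false positives exponentially rare, while planted inputs are still accepted with inverse polynomial probability. We then resample part of the Gaussian noise many times. By reverse hypercontractivity, almost every planted input is accepted at least once. Appendix C gives the full proof.

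## 4 A matching upper bound via filtering

We use a version of the sparse PCA relaxation in [BDLS17, LSLC20], applied to the covariates alone. With the constant $C_1$ from Appendix D, define
$$\mathcal H=\Big\{H\succeq0:\ \mathrm{Tr}H\le1,\ \sum_{i,j}|H_{ij}|\le k\Big\},\qquad \Lambda=\mu_\beta+C_1k\sqrt{\frac{\log d}n},\qquad \lambda=\frac13\sqrt{\frac{2\mu_\alpha}{\pi}}.$$
The threshold $\Lambda$ may be large. Recovery requires only that $\epsilon\Lambda$ be small.

**Algorithm 3: Filtered $\ell_1$ regression**

1. Set $w_i=1$ for all $i$.
2. While some $H\in\mathcal H$ satisfies $\frac1n\sum_iw_ix_i^\top Hx_i>2\Lambda$, let $\psi_i=x_i^\top Hx_i$ and multiply each $w_i$ by $1-\psi_i/\max_{j:w_j>0}\psi_j$.
3. Output a minimizer $\hat\beta$ of $\frac1n\sum_iw_i|y_i-x_i^\top\beta|+\frac{\lambda}{\sqrt k}\|\beta\|_1$.

**Theorem 4.1.** There are constants $C,\epsilon_0>0$, depending only on $\mu_\alpha$ and $\mu_\beta$, such that the following holds. If $\epsilon\le\epsilon_0$ and $n\ge C(k+\epsilon^2k^2)\log d$, then Algorithm 3 runs in polynomial time and, with probability $1-O(1/d)$,
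$$\|\hat\beta-\beta^*\|_2\le\frac Cn\sum_{i=1}^n|\xi_i|.$$
The bound holds for arbitrary errors $\xi_i$. In particular, the error is $O(2^{-b})$ for rounded noiseless responses, and zero for exact ones.

Order $k$ samples are necessary even without outliers. Indeed, take $\beta^*$ uniform on the unit sphere of a known support. After $o(k)$ equations, its unobserved component has norm $1-o(1)$ and a uniformly random direction. Combining this with Theorems 3.1 and 4.1 gives the threshold.

**Corollary 4.1.** Assume Conjecture 1.1. Let $d\ge k^2$ and $\epsilon=\epsilon_0k^{-a}$ with $a\ge0$. Fix $\tau$, and let $b\to\infty$ with $b=k^{o(1)}$. The infimum of the exponents $\theta$ for which a polynomial time $(\tau,b)$-solver with $k^\theta$ samples exists is
$$\max\{1,\;2-2a\}.$$

## 5 Exact recovery with unknown covariance

For an unknown covariance with $r$-sparse rows, [LSLC20, Theorem 5.1] uses about $r^2k^2\log d/\epsilon$ samples. Theorem 4.1 applies to that model for every $r$, and the model contains $\Sigma=I$. The threshold for exact recovery is therefore $k+\epsilon^2k^2$, with no dependence on $r$.

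With slight uncertainty in $\Sigma$, a weaker adversary already enforces this threshold. In Huber's model, the samples are i.i.d. from $(1-\epsilon)P+\epsilon P'$, where $P$ is the clean law and $P'$ is arbitrary.

**Theorem 5.1.** Theorem 3.1 also holds in Huber's model, for solvers that must handle every unknown $\Sigma$ with $k$-sparse rows and $I\preceq\Sigma\preceq(1+k^{-c})I$.

The proof is in Appendix E.

## A Proofs for the meta-theorem

We begin with a simple form of the thresholding bound of [SL18].

**Lemma A.1.** If $\beta$ is $k$-sparse and $k'>k$, then every vector $z$ satisfies
$$\|\mathsf P_{k'}z-\beta\|_2\le\Big(1+\sqrt{k/(k'-k)}\Big)\|z-\beta\|_2.$$

*Proof.* Let $S$ be the set of retained indices and $S^*$ the support of $\beta$. Then
$$\mathsf P_{k'}z-\beta=(z-\beta)_{S\cup S^*}-z_{S^*\setminus S}.$$
The set $S\setminus S^*$ has at least $k'-k$ elements. On it, $z$ equals $z-\beta$, and each entry is at least as large in magnitude as every entry of $z_{S^*\setminus S}$. Hence $\|z_{S^*\setminus S}\|_2^2\le\frac k{k'-k}\|z-\beta\|_2^2$. ∎

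**Lemma A.2.** Fix $v_1,\dots,v_L$ and run Algorithm 1 on independent exact seeds. The output is within total variation distance $2n_0Le^{-1/(8\rho^2)}$ of $n_0$ clean samples with $\Sigma=I$, noise level $\sigma_0=(1-\rho^2)^{L/2}$, and parameter
$$\beta=\big(\rho(1-\rho^2)^{(\ell-1)/2}v_\ell\big)_{\ell\le L},\qquad \|\beta\|_2^2=1-\sigma_0^2.$$

*Proof.* The rows are independent, so consider one row. Given the past, $x^\ell$ is Gaussian with mean $zv_\ell$ and covariance
$$z^2I+\tfrac12(I-2\rho^2v_\ell v_\ell^\top)+(\tfrac12-z^2)I=I-\rho^2v_\ell v_\ell^\top.$$
Consider the process with these conditional laws in which $z$ is never reset. We claim that $(x^1,\dots,x^\ell,\xi^\ell)$ is then standard Gaussian.

Assume the claim for $\ell-1$. The pair $(x^\ell,\xi^{\ell-1})$ is centered Gaussian and independent of the earlier blocks. It satisfies $\mathrm{Cov}(x^\ell)=I$ and $\mathbb E[x^\ell\xi^{\ell-1}]=\rho v_\ell$. Therefore $\xi^\ell$ has unit variance and is uncorrelated with $x^\ell$, which proves the claim.

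Unrolling the recursion gives $y=x^\top\beta+\sigma_0\xi^L$. This process can be coupled to agree with the algorithm until the first reset. Each step triggers a reset with probability at most $2e^{-1/(8\rho^2)}$, and a union bound finishes the proof. ∎

**Proof of Theorem 2.1.** Let $\mathcal P_\ell$ be the law of the cascade with independent seeds from $\mathcal D$ in the first $\ell$ blocks and fresh standard Gaussians in the others. Under $\mathcal P_0$, the covariates and responses are independent standard Gaussians.

*Step 1: a test on regression data.* Choose $n$ of the $n_0$ rows at random and divide their responses by $\sqrt{1-\sigma_0^2}$. In setting (a), add independent Gaussian noise of variance $\sigma^2-\sigma_0^2/(1-\sigma_0^2)$. In setting (b), round the responses. The hypotheses give $n2^b\sigma_0=o(1)$, so the added variance is positive.

Run the solver, stopping it at its time bound. Let $\hat\theta=\mathsf P_{k'}\hat\beta$ with $k'=k+\lceil4k/\tau^2\rceil$. Accept if the original $n_0$ rows satisfy
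$$\frac1{n_0}\#\{i:|y_i-x_i^\top\hat\theta|\le1\}\ \ge\ \Pr_{g\sim\mathcal N(0,1)}\big[(1-\tau/4)|g|\le1\big].\tag{4}$$

The sets $\{|y-x^\top\theta|\le1\}$ with $k'$-sparse $\theta$ have VC dimension $O(k\log d)=o(n_0)$. On i.i.d. data, their empirical frequencies therefore converge uniformly to their probabilities. Under $\mathcal P_0$, every residual $y-x^\top\theta$ is a centered Gaussian of variance at least 1. So (4) holds with probability $o(1)$.

*Step 2: $\mathcal P_L$ is a corrupted instance.* Condition on the directions $v_\ell$. Couple each seed to an exact one, independently over $\ell$, and run both cascades with the same internal randomness.

Row $i$ of the output depends only on row $i$ of the seeds. So the two outputs have the same responses, and their covariates differ on an expected fraction at most $L\eta=o(\epsilon)$ of the rows. By Markov's inequality, with probability $1-o(1)$ they differ on $o(n_0)$ rows in total and on at most $\epsilon n$ of the chosen rows.

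Let $\beta^*=\beta/\|\beta\|_2$, which is $k$-sparse. By Lemma A.2, the processed rows of the exact cascade are within total variation distance $o(1)$ of clean samples for $\beta^*$ in the relevant setting. For (b), this uses that the residual noise changes some rounded response with probability $O(n2^b\sigma_0)=o(1)$.

An adversary can draw the actual covariates from their conditional law under the coupling, and do nothing if this would change more than $\epsilon n$ rows. The solver's guarantee extends to such randomized adversaries by averaging. Hence the solver succeeds with probability at least $\tau-o(1)$.

On success, Lemma A.1 gives $\|\hat\theta-\beta^*\|_2\le1-\tau/2$. The clean residual at $\hat\theta$ then has standard deviation at most $1-\tau/2+o(1)$. Uniform convergence on the exact rows, and the bound on the number of changed rows, show that (4) holds with probability at least $\tau-o(1)$.

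*Step 3: the hybrid argument.* Given a challenge $(M,Y)$, the test $\Psi$ picks $\ell\in[L]$ uniformly. It builds the first $\ell-1$ blocks from its own samples of $\mathcal D$, whose directions it knows. It builds block $\ell$ from the challenge, fills the remaining coordinates with standard Gaussians, and applies Step 1.

A challenge from $\mathcal D$ yields $\mathcal P_\ell$. A blank makes block $\ell$ standard Gaussian and independent of the past, so it yields $\mathcal P_{\ell-1}$. Averaging over $\ell$, the differences telescope to at least $(\tau-o(1))/L$. ∎

## B Proofs for seed generation

### B.1 Proof of Lemma 3.1

Let $\mathcal F$ consist of the sets $F=F_1\cup F_2$, where $F_1\subseteq V_1$ has size $s$ or $t-1$, and $F_2\subseteq V_2$ has size $t$. Its cardinality is $D\le2h^{4t}$. For a sign vector $x$, let $\chi(x)=(\prod_{j\in F}x_j)_{F\in\mathcal F}$. Given the rows $X_1,\dots,X_N$, output
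$$Z=\frac1{\sqrt2}\Big(\frac1{\sqrt N}\sum_{i=1}^N\chi(X_i)+g\Big),\qquad g\sim\mathcal N(0,I_D).$$
Arrange the entries in two matrices according to $|F_1|$, with rows indexed by $F_1$ and columns by $F_2$.

*Null case.* The vectors $\chi(X_i)$ are independent, with mean zero, identity covariance and norm $\sqrt D$. For any measurable $f$ with values in $[0,1]$, the function $z\mapsto\mathbb Ef(z+g)$ has third derivative at most $\mathbb E|g_1^3-3g_1|\le\sqrt6$ in absolute value along every unit direction.

Replace the $\chi(X_i)$ by standard Gaussian vectors one at a time. By Taylor's theorem, each replacement changes the expectation by $O((D/N)^{3/2})$. The total variation distance from $\mathcal N(0,I_D)$ is therefore $O(D^{3/2}/\sqrt N)=O(h^{-t})$.

*Planted case.* Let $T$ be the set of planted columns, and let $\iota=(1[F\subseteq T])_{F\in\mathcal F}$. Obtain the planted matrix $X'$ by overwriting a null matrix $X$. For the $K$ planted rows, the vectors $\chi(X_i')-\iota-\chi(X_i)$ are independent and centered, with entries bounded by 2. Thus
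$$\frac1{\sqrt N}\sum_i\chi(X_i')=\frac1{\sqrt N}\sum_i\chi(X_i)+\frac K{\sqrt N}\,\iota+\Delta,\qquad \mathbb E\|\Delta\|_2^2\le\frac{4KD}N=o(1).$$
After $g$ is added, dropping $\Delta$ costs at most $\mathbb E\|\Delta\|_2$ in total variation. Finally, $K/\sqrt{2N}=2\mu$, and the two blocks of $\iota$ are $1_{U_j}1_S^\top$ with the sizes in (3). ∎

### B.2 Proof of Lemma 3.2

We use two standard inequalities.

- *Matrix Bernstein* [Tro12, Theorem 1.6]. Let $X_i$ be independent centered $d_1\times d_2$ matrices of norm at most 1. If $\sum\mathbb EX_iX_i^\top$ and $\sum\mathbb EX_i^\top X_i$ have norm at most $\nu$, then $\Pr[\|\sum X_i\|_{\rm op}\ge x]\le(d_1+d_2)e^{-x^2/(2\nu+2x/3)}$.
- *Marton's inequality* ([Mar86]; [BLM13, Chapter 8]). Let $P$ be a product law with $\bar n$ factors. Any law $\hat P$ can be coupled to $P$ so that the expected fraction of differing coordinates is at most $\sqrt{\mathrm{KL}(\hat P\|P)/(2\bar n)}$.

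Let $P_0$ be the standard Gaussian law on $\bar n\times p$ matrices. In the polar decomposition of such a matrix, the orthonormal frame is uniform and independent of the Gram matrix. Step 4 therefore samples from $P_0$ conditioned on having row span $\ker W$.

*Null case.* For every $A$, the matrix $M$ is standard Gaussian. The subspace $\ker W$ is uniform, so $Y\sim P_0$, independently of $M$. The batches are thus independent blanks.

In the planted case, condition on the column permutation. Then $M$ and $Y$ are independent, and we couple them to an exact seed separately.

*The mean shift.* Apply matrix Bernstein to $B-\mathbb EB$ with $\nu=\eta\bar n/K_1$ and $x=\mu\eta\sqrt{k_0}$. By (1) and (3),
$$\frac{x^2}{\nu}=\frac{\mu^2\eta k_0K_1}{\bar n}\gtrsim h^{t-s-u-12}=h^2,\qquad x^2\gtrsim h^{t-2u-19}\ge h^2.$$
So $A$ is reset with probability $e^{-\Omega(h)}$.

The noise part $G''$ of $M$ is standard Gaussian given $B$. Unless $A$ is reset,
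$$M_i=\zeta_iv+G_i'',\qquad \zeta_i=1-(B1_{U_1})_i/\eta.\tag{5}$$
The $\zeta_i$ are i.i.d., and $\Pr[\zeta_i\ne1]\le\eta$. Take $\tilde M_i=v+G_i''$. The expected fraction of differing rows is at most $\eta+e^{-\Omega(h)}$.

*The negative spike.* By (3), $\vartheta q/(\mu^2K_2k_0)=O(1/h)$. The truncation of $\omega$ therefore occurs with probability $e^{-\Omega(q)}$.

Without truncation, the signal part of $W$ is $\sqrt{\vartheta R}\,wv^\top$, where $w$ is a uniform unit vector and the noise is independent of $(R,w)$. Since $\sqrt R\,w$ is standard Gaussian, up to total variation distance $e^{-\Omega(q)}$ the rows of $W$ are i.i.d. $\mathcal N(0,\Omega)$, where
$$\Omega=I+\vartheta vv^\top,\qquad \Omega^{-1}=I-2\rho^2vv^\top.$$
We work with this law of $W$, and write $\hat P$ for the resulting law of $Y$. Let $P_1$ be the law of $\bar n$ independent rows from $\mathcal N(0,\Omega^{-1})$.

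The kernel of $W$ is the image under $\Omega^{-1/2}$ of a uniform $\bar n$-dimensional subspace. So is the row span of a sample from $P_1$. Hence the row span $E$ has the same law under $\hat P$ and $P_1$.

Let $\varphi$ be the squared length of the projection of $v$ on $E$. We have
$$\frac{dP_1}{dP_0}(Y)=(1+\vartheta)^{\bar n/2}e^{-\vartheta\|Yv\|_2^2/2}.$$
Under $P_0$ given $E$, the polar decomposition shows that $\|Yv\|_2^2\sim\varphi\chi_p^2$. This has two consequences. First, under $P_1$ the subspace $E$ has density proportional to $(1+\vartheta\varphi)^{-p/2}$ with respect to the uniform law. Second,
$$\frac{dP_1(\cdot\mid E)}{dP_0(\cdot\mid E)}(Y)=(1+\vartheta\varphi)^{p/2}e^{-\vartheta\|Yv\|_2^2/2}.$$
Since $\hat P(\cdot\mid E)=P_0(\cdot\mid E)$, the chain rule gives
$$\mathrm{KL}(\hat P\|P_1)=\frac p2\,\mathbb E_{P_1}\big[\vartheta\varphi-\log(1+\vartheta\varphi)\big]\le\frac{p\vartheta^2}4\,\mathbb E_{P_1}\varphi^2.$$
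The density of $E$ decreases in $\varphi$, and $\varphi\sim\mathrm{Beta}(\bar n/2,q/2)$ under $P_0$. Therefore
$$\mathbb E_{P_1}\varphi^2\le\mathbb E_{P_0}\varphi^2=\frac{\bar n(\bar n+2)}{p(p+2)}\le\frac{3\bar n^2}{p^2}.$$
Marton's inequality now couples $Y$ to $\tilde Y\sim P_1$ with an expected fraction of differing rows at most
$$\vartheta\sqrt{\bar n/p}=O(h^{s-t-6})=O(h^{-u-20})=o(\eta).$$

The two couplings together change an expected fraction at most $2\eta$ of the rows. The same bound holds for a random batch.

Finally, the laws of $B$ and $O$ remove the dependence on $U_1$ and $U_2$, and the permutation removes the dependence on $S$. We can thus sample the seed, including $v$, by running Algorithm 2 on sets of our choice. ∎

## C Proof of Theorem 3.1

Choose $t$ as in (1), and let $c=1/(t+8)$. Suppose that a solver exists, and use it at $k=h^{t+7}$. We construct a test for problem (2) with error $o(1)$.

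*Step 1: applying the meta-theorem.* Fix $\kappa_1\in[\kappa/3,2\kappa/3]$ and take the seeds of Lemma 3.2. For large $h$,
$$Lk_0=O(h^{t+6})\le k,\qquad Lp\le2h^{2t+7}\le d,\qquad 2L\eta=4h^{-u-1}=o(\epsilon).$$
Condition (1) gives $n\le n_0$ and $k\log d=o(n_0)$. Also $\rho^2\log k=o(1)$, $\rho^2L=2h$ and $k^c=o(h)$. So Theorem 2.1 applies, uniformly in $\kappa_1$. It provides a test $\Psi$ with advantage at least $2\alpha$, where $\alpha=\tau/(4L)$.

*Step 2: suppressing false positives.* Define a test $\Phi$ as follows. Run Algorithm 2. For each batch $j$, let $D_j$ be the output of $\Psi$ on that batch minus its output on a fresh blank, using independent randomness each time. Accept if $\frac1Q\sum_jD_j\ge\alpha$.

On standard Gaussian input, the $D_j\in[-1,1]$ are independent and centered. By Hoeffding's inequality, $\Phi$ accepts with probability at most $e^{-Q\alpha^2/2}=e^{-\Omega(h)}$.

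Now let $\mathbf m=(\mu1_{U_j}1_S^\top)_{j=1,2}$, with sizes matching $\kappa_1$. On input $\mathcal N(\mathbf m,I)$, the average of the $D_j$ has mean at least $2\alpha$ and never exceeds 1. So $\Phi$ accepts with probability at least $\alpha$. This bound does not use independence between batches.

*Step 3: boosting the acceptance probability.* Given the output $Z$ of Lemma 3.1, run $\Phi$ on
$$Z'=\tfrac12Z+\tfrac{\sqrt3}2G$$
for $\lceil h^2/\alpha^2\rceil$ independent standard Gaussian draws of $G$. Do this for every integer $\kappa_1\in[\kappa/3,2\kappa/3]$, and accept if any run accepts. The procedure takes polynomial time. At a cost of $o(1)$, we may assume that $Z$ has exactly the law stated in Lemma 3.1.

In the null case, each $Z'$ is standard Gaussian. A union bound shows that we accept with probability $o(1)$.

In the planted case, write $Z=2\mathbf m+g$ and consider the correct $\kappa_1$. Let $f(z)$ be the acceptance probability of $\Phi$ on $\mathbf m+z$, so that $\mathbb Ef(g)\ge\alpha$. Given $g$, each run accepts independently with probability $T_{1/2}f(g)$, where
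$$T_\varrho f(z)=\mathbb Ef\big(\varrho z+\sqrt{1-\varrho^2}\,G\big).$$

Borell's reverse hypercontractive inequality [Bor82] states that, under the standard Gaussian measure, $\|T_\varrho f\|_{q'}\ge\|f\|_{p'}$ whenever $f\ge0$, $q'<p'<1$ and $\varrho^2\le(1-p')/(1-q')$. Take $p'=1/2$, $q'=-1$ and $\varrho=1/2$. Since $0\le f\le1$,
$$\mathbb E\,\frac1{T_{1/2}f}\le\big(\mathbb E\sqrt f\big)^{-2}\le\alpha^{-2}.$$
By Markov's inequality, $T_{1/2}f(g)\ge\alpha^2/h$ with probability at least $1-1/h$. In that event, some run accepts with probability at least $1-e^{-h}$.

Both error probabilities are $o(1)$, which contradicts Conjecture 1.1. The adversary constructed in Appendix A modifies only covariates. ∎

## D Proof of Theorem 4.1

Let $\tilde x_1,\dots,\tilde x_n$ be the covariates before corruption. There is a constant $C_1$ such that, with probability $1-O(1/d)$,
$$\max_{j,l}\Big|\Big(\frac1n\sum_i\tilde x_i\tilde x_i^\top-\Sigma\Big)_{jl}\Big|\le C_1\sqrt{\frac{\log d}n},\tag{6}$$
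$$\frac1n\sum_i|\tilde x_i^\top\Delta|\ge3\lambda\|\Delta\|_2-C_1\sqrt{\frac{\log d}n}\,\|\Delta\|_1\quad\text{for all }\Delta.\tag{7}$$

Bound (6) follows from Bernstein's inequality and a union bound. For (7), note that $\mathbb E|\tilde x^\top\Delta|\ge3\lambda\|\Delta\|_2$. Consider the largest deviation of the empirical mean from its expectation over $\|\Delta\|_1\le1$. By symmetrization and contraction, its expectation is at most $4\sqrt{2\mu_\beta\log(2d)/n}$. It is a $\sqrt{\mu_\beta/n}$-Lipschitz function of the underlying standard Gaussians, so Gaussian concentration gives (7).

*The filter.* Each round solves a semidefinite program and sets a new weight to zero, so there are at most $n$ rounds. By (6), every $H\in\mathcal H$ satisfies $\frac1n\sum_i\tilde x_i^\top H\tilde x_i\le\Lambda$. Hence each round removes more weight from corrupted samples than from the set $\mathcal G$ of uncorrupted ones. The clean weight lost, to the adversary or to the filter, is at most $2\epsilon n$.

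For $\Delta\ne0$, put $\|\Delta\|_*=\|\Delta\|_2+\|\Delta\|_1/\sqrt k$. Then $\Delta\Delta^\top/\|\Delta\|_*^2\in\mathcal H$. By Cauchy–Schwarz, the final weights satisfy
$$\frac1n\sum_{i\notin\mathcal G}w_i|x_i^\top\Delta|\le\sqrt{2\epsilon\Lambda}\,\|\Delta\|_*,$$
$$\frac1n\sum_{i\in\mathcal G}w_i|x_i^\top\Delta|\ge\frac1n\sum_{i=1}^n|\tilde x_i^\top\Delta|-\sqrt{2\epsilon\Lambda}\,\|\Delta\|_*.$$

*The regression.* Take $\Delta=\hat\beta-\beta^*$. Sparsity of $\beta^*$ gives $\|\hat\beta\|_1-\|\beta^*\|_1\ge\|\Delta\|_1-2\sqrt k\|\Delta\|_2$. Comparing the objective at $\hat\beta$ and at $\beta^*$ yields
$$\frac2n\sum_i|\xi_i|\ge\frac1n\sum_{i\in\mathcal G}w_i|x_i^\top\Delta|-\frac1n\sum_{i\notin\mathcal G}w_i|x_i^\top\Delta|+\frac\lambda{\sqrt k}\|\Delta\|_1-2\lambda\|\Delta\|_2.$$
By (7) and the two preceding bounds, the right side is at least
$$\Big(\lambda-C_1\sqrt{k\log d/n}-2\sqrt{2\epsilon\Lambda}\Big)\|\Delta\|_*.$$
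Here $\epsilon\Lambda=\epsilon\mu_\beta+C_1\sqrt{\epsilon^2k^2\log d/n}$. For small $\epsilon_0$ and large $C$, the factor in parentheses is at least $\lambda/2$, which proves the theorem. ∎

## E Proof of Theorem 5.1

Discard $Y^\ell$, and replace the update in Algorithm 1 by
$$x_i^\ell=zM_i^\ell+\sqrt{1-z^2}\,g,\qquad \xi_i^\ell=\sqrt{1+\rho^2}\,\Big(\xi_i^{\ell-1}-\frac{\rho}{1+\rho^2}\langle v_\ell,x_i^\ell\rangle\Big).$$
A blank still produces an independent standard Gaussian block. With an exact seed and no reset, $x^\ell$ has conditional law $\mathcal N(\rho\xi^{\ell-1}v_\ell,I)$.

The induction in Lemma A.2 now shows that the blocks are independent, with covariances $I+\rho^2v_\ell v_\ell^\top$, and that $\xi^L$ is an independent standard Gaussian. Unrolling gives a linear model with
$$\sigma_0=(1+\rho^2)^{-L/2}\le e^{-h/2},\qquad \|\beta\|_2^2=\frac{1-\sigma_0^2}{1+\rho^2}=1-o(1).$$
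Its covariance has $k_0$-sparse rows and satisfies $I\preceq\Sigma\preceq(1+h^{-6})I\preceq(1+k^{-c})I$.

Now use the actual seeds. Up to total variation distance $Le^{-\Omega(h)}$, representation (5) holds in every block. Given the directions, the rows of the cascade are then i.i.d.

The event $\zeta_i^1=\dots=\zeta_i^L=1$ has probability at least $1-L\eta\ge1-\epsilon$, and it is independent of all the Gaussian variables. Conditioned on it, row $i$ has the law produced by exact seeds. So the output is within total variation distance $o(1)$ of a sample from Huber's model.

In Step 1 of Appendix A, divide the responses by the new value of $\|\beta\|_2$. When the solver succeeds, the clean residual again has standard deviation at most $1-\tau/2+o(1)$, because $\Sigma\preceq(1+o(1))I$. Test (4), the hybrid argument and Appendix C then apply without change. ∎
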